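\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\bigO}{\mathcal O}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{Polynomial Accuracy in Linear Work: A Multigrid Method for Boundary Value and Nonlinear Eigenvalue Problems on Uniformly Refined Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multigrid method is constructed whose cycle costs $\bigO(N)$ arithmetic operations for $N$ unknowns and whose contraction factor tends to zero as the mesh is refined. It applies to Lagrange elements of any fixed degree on uniformly refined simplicial meshes in two and three dimensions, for a scalar, symmetric, uniformly elliptic operator with bounded measurable coefficients. If the coefficients have some positive smoothness in $L^1$, the factor is a power of the mesh size. The finite element system is then solved to relative accuracy $\varepsilon$ in $\bigO(N(1+\log(1/\varepsilon)/\log N))$ operations, instead of the usual $\bigO(N\log(1/\varepsilon))$. In particular, every accuracy $N^{-q}$ costs $\bigO(N)$. The same bound is proved for a nondegenerate eigenpair of a semilinear eigenvalue problem, under growth and regularity assumptions and given a good enough coarse approximation. For linear elements, the boundary value solver is shown to need only $\bigO(\log(N/\varepsilon))$ floating point digits.
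\end{abstract}

\section{Introduction}
Multigrid methods are called optimal because a cycle costs $\bigO(N)$ operations and reduces the error by a factor independent of the mesh size $h$ \cite{BrennerScott,Hackbusch,Xu}. Nested iteration then reaches the discretization error in linear work. Each further digit costs a fixed number of additional cycles. Hence the standard bound for solving the discrete equations to a higher power of $h$ is $\bigO(N\log N)$.

This logarithm matters for the multilevel correction method \cite{LinXie}. Xie \cite{Xie} reduces a nonlinear eigenvalue problem to linear boundary value problems and small nonlinear problems, and proves that the result is superclose to the discrete eigenpair. For linear elements and regular solutions, his Algorithm 3.1 asks for linear solves with energy error $\bigO(h^2)$, and his Theorem 6.1 assumes that such a solve costs $\bigO(N)$. But the available initial guess has an error of order $h$, so a fixed contraction factor only gives $\bigO(N\log N)$. The full multigrid method of Jia, Xie, Xie and Xu \cite{JiaXieXieXu} uses a fixed number of cycles, and its energy estimate is of the order of the discretization error. One is led to ask whether the higher accuracy can be had in linear work at all.

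The aim of this paper is to show that it can, and for every power of $h$. For the operator $-\nabla\cdot(A\nabla\,)$ on a uniformly refined mesh of a Lipschitz polygon or polyhedron, we construct a cycle of cost $\bigO(N)$, set-up included, with contraction factor
\[
\varrho_h\le C\big(h+\omega(h)\big)^{1/(d+4)} .
\]
Here $\omega$ is the $L^1$ modulus of continuity of $A$, which tends to zero for every bounded measurable $A$. For the Laplacian the factor is $Ch|\log h|^4$. If $\omega(h)\le Ch^\sigma$ for some $\sigma>0$, the discrete solution is obtained to relative accuracy $\varepsilon$ with
\begin{equation}\label{main}
\text{Total work}=\bigO\Big(N\Big(1+\frac{\log(1/\varepsilon)}{\log N}\Big)\Big).
\end{equation}
For $\varepsilon=N^{-q}$ this matches the cost of reading the data. Under Assumptions A--C below, and from a good enough coarse approximation, the same bound holds for a nonlinear eigenvalue problem.

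As far as we know, a linear bound at this accuracy was available only for separable problems on rectangles. There the Fourier method costs $\bigO(N\log N)$, the FACR method costs $\bigO(N\log\log N)$ \cite{Swarztrauber}, and marching costs $\bigO(N)$ but amplifies errors exponentially. Bank and Rose \cite{BankRose,Bank} control this growth by restarting the marching in strips. Section 3 is a version of their idea for arbitrary periodic stencils. For general problems, the bounds for multigrid, hierarchical matrices \cite{HackbuschH} and graph Laplacian solvers \cite{JambulapatiSidford} contain at least one factor $\log(1/\varepsilon)$. The way we join local solutions to a coarse correction comes from the local and parallel methods of Xu and Zhou \cite{XuZhou} and Hou and Du \cite{HouDu}; see also Strehlow, Ma and Scheichl \cite{Strehlow}. Such methods can have a small contraction factor, but they need accurate solves on large subdomains. The new point is that the factor can tend to zero while the work per unknown stays bounded.

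The cycle has three steps: (1) cover the mesh by patches that are $K$ elements wide, and freeze the coefficient wherever the patch is a lattice and the coefficient is nearly constant; (2) solve a periodic problem on each such patch exactly, by marching over about $\log K$ layers and using Fourier transforms only between the slabs; (3) correct in a space that is coarser by a factor of about $\log K$, except on the few remaining patches. The Fourier transforms and the accurate coarse solve each cost a logarithmic factor, but each acts on at most a logarithmically small fraction of the unknowns.

The paper is arranged as follows. Section 2 contains the discretization and the assumptions. Section 3 gives the periodic solver. The correction step for boundary value problems is analyzed in Section 4, and the eigenvalue multigrid scheme in Section 5. Section 6 estimates the total work and the required precision. The last section states the limits of the results.

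\section{Finite element method for nonlinear eigenvalue problem}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron and let $V=H_0^1(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2$. Let $A$ be a measurable symmetric matrix function with $a_0I\le A\le a_1I$, $a_0>0$. Define
\begin{gather*}
a(w,v)=\int_\Omega A\nabla w\cdot\nabla v\,dx,\qquad \|v\|_a^2=a(v,v),\\
\omega(\delta)=\sup_{|y|\le\delta}\int_{\Omega\cap(\Omega-y)}|A(x+y)-A(x)|\,dx .
\end{gather*}
We always have $\omega(\delta)\to0$ as $\delta\to0$. Moreover, $\omega(\delta)\le C\delta^\sigma$ if $A\in W^{\sigma,1}(\Omega)$ with $0<\sigma<1$, and $\omega(\delta)\le C\delta$ if $A$ has bounded variation.

Let $\T_1$ be any conforming simplicial mesh of $\Omega$. We call its cells \emph{macro elements}. Number its vertices, and write each macro element as the image of $\{1\ge x_1\ge\dots\ge x_d\ge0\}$ under an affine map that respects this numbering. The Kuhn triangulation of the lattice $h\Z^d$ cuts each lattice cube into $d!$ simplices along the main diagonal. Its edge vectors are $\pm h\mathbf 1_I$, where $\mathbf 1_I$ is the indicator vector of a nonempty set $I\subset\{1,\dots,d\}$. For $h=2^{-k}$, the images of this triangulation form the mesh $\T_h$. This is the usual regular refinement, and the meshes are conforming, nested and quasi-uniform \cite{Bey}.

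Fix $p\ge1$. Let $V_h\subset V$ be the Lagrange space of degree $p$ on $\T_h$, with nodal interpolation $I_h$ and dimension $N\approx h^{-d}$. Let $S_h\subset V_h$ be the linear element space. The constants hidden in $\lesssim$, $\approx$ and $\bigO$ depend only on $\Omega,\T_1,p,a_0,a_1$, and on the data in Assumptions A--C when these are used.

Work means the number of arithmetic operations, square roots, comparisons and index operations. The element stiffness matrices and the refinement hierarchy are given. These matrices determine the element averages of $A$. Until Section 6, arithmetic is exact.

We consider the following eigenvalue problem: find $(\lambda,u)\in\R\times V$ such that
\begin{equation}\label{evp}
a(u,v)+(f(x,u),v)=\lambda(u,v)\quad\forall v\in V,\qquad \|u\|_0=1 .
\end{equation}
The discrete problem is (\ref{evp}) with $V_h$ in place of $V$. Define $\mathcal G:L^2(\Omega)\to V$ by $a(\mathcal Gg,v)=(g,v)$, let $P_h$ be the $a$-orthogonal projection onto $V_h$, and set
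\[
\eta_a(V_h)=\sup_{\|g\|_0=1}\|(I-P_h)\mathcal Gg\|_a .
\]
The next three assumptions are needed only for the eigenvalue problem.

\medskip\noindent
{\bf Assumption A}: $\omega(h)+\eta_a(V_h)\lesssim h^\sigma$ for some $\sigma\in(0,1]$.

\medskip\noindent
{\bf Assumption B}: $f(x,t)$ is measurable in $x$ and $C^1$ in $t$, the functions $f(\cdot,0)$ and $f_u(\cdot,0)$ are bounded, and for some $\alpha\in(0,1]$,
\[
|f_u(x,s)-f_u(x,t)|\lesssim|s-t|^\alpha(1+|s|+|t|)^{2-\alpha}.
\]
For polynomials $v,\phi,\phi'$ of degree $p$, the integrals of $f(x,v)\phi$ and $f_u(x,v)\phi\phi'$ over an element cost $\bigO(1)$.

\medskip\noindent
{\bf Assumption C}: The eigenpair $(\lambda,u)$ is nondegenerate. That is, $(0,0)$ is the only $(\mu,w)\in\R\times V$ with
\[
a(w,v)+((f_u(x,u)-\lambda)w,v)=\mu(u,v)\quad\forall v\in V,\qquad (u,w)=0 .
\]

Assumption A holds for the Laplacian on every $\Omega$ considered here \cite{JerisonKenig}. All three hold for the ground state of the repulsive Gross--Pitaevskii equation with a polynomial potential \cite{CancesChakirMaday}.

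Let $X=\R\times V$ with norm $\|(\mu,v)\|=|\mu|+\|v\|_a$. Put $X_h=\R\times V_h$, $\Pi_h(\mu,v)=(\mu,P_hv)$, $U^*=(\lambda,u)$ and
\[
\Phi(\mu,v)=\Big(\mu+\tfrac12(1-\|v\|_0^2),\ \mathcal G\big(\mu v-f(x,v)\big)\Big).
\]
The eigenpairs are the fixed points of $\Phi$, and the discrete eigenpairs are those of $\Pi_h\Phi$. We record some standard facts.

\begin{lemma}\label{basic}
Under Assumptions A--C, there are $h_0>0$ and a closed ball $\mathcal U\subset X$ centered at $U^*$ on which $\Phi'$ is $\alpha$-H\"older continuous and
\begin{equation}\label{inverse}
\|(I-\Pi_h)\Phi'(U)\|\lesssim h^\sigma,\qquad \|(I-\Pi_h\Phi'(U))^{-1}\|\lesssim1\qquad(U\in\mathcal U,\ h\le h_0).
\end{equation}
For $h\le h_0$ there is exactly one discrete eigenpair $\bar U_h=(\bar\lambda_h,\bar u_h)$ in $\mathcal U$, and $\|\bar U_h-U^*\|\lesssim h^\sigma$.
\end{lemma}
\begin{proof}
By H\"older's inequality and $V\subset L^6(\Omega)$, the map $v\mapsto f(x,v)$ from $V$ to $L^2(\Omega)$ has a derivative that is $\alpha$-H\"older on bounded sets. This gives the regularity of $\Phi$ and the first bound. The operator $\Phi'(U^*)$ is compact, and $I-\Phi'(U^*)$ is injective by Assumption C. It therefore has a bounded inverse $R$, and the second bound follows by perturbation. For small $\mathcal U$ and $h_0$, the map $U\mapsto U-R(U-\Pi_h\Phi(U))$ has Lipschitz constant at most $1/2$ on $\mathcal U$. It moves $U^*$ by $\bigO(\|u-P_hu\|_a)=\bigO(h^\sigma)$. The contraction principle finishes the proof.
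\end{proof}

\section{A direct solver for periodic problems}
In this section, we solve periodic difference equations with constant coefficients exactly in linear work. Let $M$ be a power of two and $\Z_M=\Z/M\Z$. For a stencil $(c_y)$ supported in $[-R,R]^d\cap\Z^d$, with $R$ fixed, consider
\begin{equation}\label{stencil}
(Lz)(x):=\sum_yc_yz(x+y)=g(x),\qquad x\in\Z_M^d .
\end{equation}
Assume that the symbol $\hat c(\xi)=\sum_yc_ye^{iy\cdot\xi}$ has no zero on $(2\pi/M)\Z^d$.

Choose a linear form $\nu$ with bounded integer coefficients, one of them $\pm1$, whose maximum over the support of $c$ is attained at a single point $y^*$. The form $\nu(y)=\sum_i(2R+1)^{i-1}y_i$ always works, since it is injective on the support. We call $c_{y^*}$ the \emph{pivot}. Replace a coordinate with coefficient $\pm1$ by $t=\nu(x)$. This change is unimodular, so it is an automorphism of $\Z_M^d$. After translating the equations by $y^*$ and renaming $c$ and $g$, we can write (\ref{stencil}), with $x=(x',t)$, as
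\begin{equation}\label{march}
z(x)=\frac1{c_0}\Big(g(x)-\sum_{-\kappa\le y_d\le-1}c_yz(x+y)\Big).
\end{equation}
Here $c_0$ is the pivot and $\kappa=\bigO(1)$.

Let $b$ be the power of two with $\log_2M\le b<2\log_2M$. We may assume $\kappa<b\le M$, since a bounded $M$ can be treated directly. Define
\[
\Sigma=\{(x',t):\ t\bmod b\in\{0,\dots,\kappa-1\}\}.
\]
Given values on $\Sigma$, we can apply (\ref{march}) successively for $t\bmod b=\kappa,\dots,b-1$. This determines all other values. We call this process \emph{marching}.

\begin{algorithm}\label{alg:periodic}
Periodic Solver
\begin{enumerate}
\item March from zero values on $\Sigma$ to obtain $z^0$, and set $g^0=g-Lz^0$.
\item Compute $L^{-1}g^0$ at the points of $\Sigma$ only, by Fourier transforms.
\item March from these values, with the right-hand side $g$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:periodic}
Algorithm \ref{alg:periodic} returns the exact solution of (\ref{stencil}) with work $\bigO(M^d)$, where the constant depends only on $R$ and $d$.
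\end{theorem}
\begin{proof}
We have $z=z^0+L^{-1}g^0$ and $z^0=0$ on $\Sigma$. So Step 2 gives the values of $z$ on $\Sigma$, and Step 3 recovers $z$. Steps 1 and 3 cost $\bigO(M^d)$.

By construction, $g^0$ is supported in $\Sigma$. This set consists of $\kappa$ cosets of the subgroup $G=\Z_M^{d-1}\times b\Z_M$. Hence
\[
\widehat{g^0}(\xi)=\sum_{s=0}^{\kappa-1}e^{-is\xi_d}\gamma_s(\xi),\qquad
\gamma_s(\xi)=\sum_{x\in G}g^0(x+(0,s))e^{-ix\cdot\xi}.
\]
Each $\gamma_s$ has period $2\pi/b$ in $\xi_d$ and is obtained by one FFT on $G$. This costs $\bigO(M^db^{-1}\log M)=\bigO(M^d)$. With a table of the $M$th roots of unity, the quotient $\widehat{g^0}(\xi)/\hat c(\xi)$ then costs $\bigO(1)$ for each $\xi$. For $x\in G$ and $0\le s<\kappa$,
\[
(L^{-1}g^0)(x+(0,s))=M^{-d}\sum_\xi e^{ix\cdot\xi}\,e^{is\xi_d}\,\widehat{g^0}(\xi)/\hat c(\xi).
\]
The factor $e^{ix\cdot\xi}$ has period $2\pi/b$ in $\xi_d$. We first add the $b$ terms in each class of $\xi_d$ modulo $2\pi/b$, and then apply an inverse FFT on $G$. For each $s$, both operations cost $\bigO(M^d)$.
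\end{proof}

Now let $K$ be a power of two. Let $Q$ be a parallelepiped contained in a macro element, which is the image of a cube of $h\Z^d$ with side $4Kh$. Let $V^\#(Q)$ be the space of periodic Lagrange functions of degree $p$ on $Q$. For a constant symmetric matrix $A_Q$ with $a_0I\le A_Q\le a_1I$, set
\begin{equation}\label{localform}
a_Q^\#(w,v)=\int_Q\big(A_Q\nabla w\cdot\nabla v+(Kh)^{-2}wv\big)\,dx .
\end{equation}

\begin{corollary}\label{cor:periodic}
A Galerkin system for $a_Q^\#$ on $V^\#(Q)$ can be solved exactly with work $\bigO(K^d)$. If $p=1$ and $K$ exceeds a constant $K_0$, then the stencil, divided by $h^{d-2}$, and a suitable form $\nu$ satisfy
\begin{equation}\label{pivot}
|c_{y^*}|\approx\sum_y|c_y|\approx1,\qquad |\hat c(\xi)|\gtrsim K^{-2}.
\end{equation}
\end{corollary}
\begin{proof}
Each lattice cell carries $p^d$ nodes. The matrix $\mathcal L$ of the system is therefore a $p^d\times p^d$ array of commuting convolution operators on $\Z_{4K}^d$, each of radius at most one. Its symbol is Hermitian positive definite. Thus $\det\mathcal L$ is a scalar stencil of bounded radius with positive symbol. We apply Theorem \ref{thm:periodic} to each component in the formula $\mathcal L^{-1}=\operatorname{adj}(\mathcal L)(\det\mathcal L)^{-1}$.

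Let $p=1$. The stencil is supported on $0$ and the points $\pm\mathbf 1_I$. Its stiffness part has sum zero and a central entry of order one. Its mass part is $\bigO(K^{-2})$ and gives the lower bound for the symbol. So for large $K$ the largest noncentral entry is of order one. By symmetry we may take it at $y^*=\mathbf 1_I$. If $|I|=d$, choose $\nu(y)=\sum_iy_i$. Otherwise choose
\[
\nu(y)=d\sum_{i\in I}y_i-\sum_{i\notin I}y_i .
\]
In this case $\nu(\mathbf 1_J)<d|I|$ for $J\ne I$, and $\nu(-\mathbf 1_J)\le d-|I|<d|I|$ for all $J$. In both cases $y^*$ is the only maximizer.
\end{proof}

\section{One correction step for the boundary value problem}
In this section, $A$ is only bounded, measurable and uniformly elliptic. Given a linear functional $r$ on $V_h$, we approximate the solution $e\in V_h$ of
\begin{equation}\label{bvp}
a(e,v)=r(v)\qquad\forall v\in V_h .
\end{equation}
The parameters are a power of two $K$ with $K_0\le K\le1/h$ and a tolerance $\zeta\ge1/K$. Let $m$ be the power of two with $\log_2K\le m<2\log_2K$. We use the three mesh sizes
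\[
h\ \le\ H=mh\ \le\ \ell=Kh .
\]

Let $x_j$ be the vertices of $\T_\ell$, including those on $\partial\Omega$, and let $\chi_j$ be their piecewise linear hat functions. Thus $\sum_j\chi_j=1$. If $x_j$ is interior to a macro element, let $Q_j$ be the image of the lattice cube of side $4\ell$ centered at $x_j$. We call $j$ \emph{regular} if the following two conditions hold:
\begin{enumerate}
\item[(i)] $Q_j$ is defined and is contained in that macro element;
\item[(ii)] on every element of $\T_h$ in $Q_j$, the element stiffness matrices of $A$ and of its mean $A_j$ over $Q_j$ differ by at most $\zeta h^{d-2}$ in each entry.
\end{enumerate}
The sets $Q_j$ have bounded overlap, so these tests cost $\bigO(N)$ in total. Element stiffness matrices annihilate constants. Hence, for regular $j$ and finite element functions $w,v$ on $Q_j$,
\begin{equation}\label{freeze}
\Big|\int_{Q_j}(A-A_j)\nabla w\cdot\nabla v\,dx\Big|\lesssim\zeta\|\nabla w\|_{0,Q_j}\|\nabla v\|_{0,Q_j}.
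\end{equation}
For regular $j$, let $a_j^\#$ be the form (\ref{localform}) with $Q=Q_j$ and $A_Q=A_j$. Let $\psi_j$ be a tensor product of $C^1$ piecewise cubic functions such that $\psi_j=1$ on $\operatorname{supp}\chi_j$, $\psi_j$ and $\nabla\psi_j$ vanish on $\partial Q_j$, and $\|D^i\psi_j\|_\infty\lesssim\ell^{-i}$ for $i=0,1,2$.

Let $D$ be the union of the supports of the $\chi_j$ with $j$ not regular, and let $N_D$ be the number of elements of $\T_h$ in $D$. Define
\[
V_D=\{v\in V_h:\ v=0\text{ outside }D\},\qquad W=S_H+V_D .
\]
On $S_H$ we use the BPX preconditioner $B_H$. It costs $\bigO(\dim S_H)$ and satisfies $\langle B_H^{-1}v,v\rangle\approx\|v\|_a^2$ \cite{BPX,Oswald,Xu}. On $V_D$, with stiffness matrix $\mathsf A_D$, we use
\[
B_D=\tau_0\sum_{i=0}^{m^2-1}(I-\tau_0\mathsf A_D)^i,\qquad \tau_0\approx h^{2-d},\quad\tau_0\|\mathsf A_D\|\le1 .
\]
Both are regarded as maps from functionals to functions.

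\begin{algorithm}\label{alg:linear}
One Correction Step for the Boundary Value Problem
\begin{enumerate}
\item For each regular $j$, use Corollary \ref{cor:periodic} to find $z_j\in V^\#(Q_j)$ such that
\begin{equation}\label{local}
a_j^\#(z_j,v)=r\big(I_h(\psi_jv)\big)\qquad\forall v\in V^\#(Q_j).
\end{equation}
Set $z=\sum_{j\ \mathrm{regular}}I_h(\chi_jz_j)$.
\item Starting from $w^0=0$, perform $J\approx\log K$ steps
\begin{equation}\label{richardson}
w^{i+1}=w^i+\tau(B_H+B_D)\big(r-a(z+w^i,\cdot)\big),
\end{equation}
with $\tau$ and $J$ as in Lemma \ref{lem:coarse} below.
\end{enumerate}
We denote the result by $B_hr=z+w^J$.
\end{algorithm}

We first show that the error left by Step 1 lies almost in $W$.

\begin{lemma}\label{lem:local}
The function $z$ of Step 1 satisfies
\[
\|z\|_a\lesssim\|e\|_a,\qquad \inf_{w\in W}\|e-z-w\|_a\lesssim\Big(\zeta+\frac mK\Big)\|e\|_a .
\]
\end{lemma}
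\begin{proof}
Fix a regular $j$ and omit this index from $Q$, $\chi$, $\psi$ and $a^\#$. All norms are taken over $Q$. Put $\nn v^2=\|\nabla v\|_0^2+\ell^{-2}\|v\|_0^2\approx a^\#(v,v)$. Every finite element function $v$ on $Q$ satisfies
\begin{equation}\label{super}
\nn{I_h(\chi v)}+\nn{I_h(\psi v)}\lesssim\nn v,\qquad \nn{\psi v-I_h(\psi v)}\lesssim K^{-1}\nn v .
\end{equation}
To see this, denote means over an element $T$ by a subscript $T$. The first bound follows from $I_h(\chi v)=\chi_Tv+I_h((\chi-\chi_T)v)$, the same identity for $\psi$, and the inverse inequality. The second follows in the same way from
\[
(I-I_h)(\psi v)=(I-I_h)\big((\psi-\psi_T)(v-v_T)\big)+v_T(I-I_h)\psi
\]
and $\|D^2\psi\|_\infty\lesssim\ell^{-2}$.

Let $\bar e$ be the mean of $e$ over $Q$, and set $e_0=e-\bar e$ and $E_j=\|\nabla e\|_0$. By Poincar\'e's inequality, $\nn{e_0}\lesssim E_j$. The right-hand side of (\ref{local}) equals $\int_QA\nabla e_0\cdot\nabla I_h(\psi v)$. So (\ref{super}) gives
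\begin{equation}\label{zj}
\nn{z_j}\lesssim E_j .
\end{equation}
From (\ref{freeze}) and (\ref{super}) we also have, for $v\in V^\#(Q)$,
\begin{equation}\label{consistency}
\Big|a^\#(z_j,v)-\int_QA_j\nabla e_0\cdot\nabla(\psi v)\,dx\Big|\lesssim\zeta E_j\nn v .
\end{equation}
Since $\nabla\psi=0$ on $\partial Q$, integration by parts yields
\begin{gather*}
\int_QA_j\nabla e_0\cdot\nabla(\psi v)\,dx=a^\#(\psi e_0,v)-\int_Qgv\,dx,\\
g=\ell^{-2}\psi e_0-2A_j\nabla\psi\cdot\nabla e_0-e_0\nabla\cdot(A_j\nabla\psi).
\end{gather*}
Note that $\|g\|_0\lesssim\ell^{-1}E_j$. Let $s$ be the periodic solution of $-\nabla\cdot(A_j\nabla s)+\ell^{-2}s=g$ on $Q$. By Fourier series,
\begin{equation}\label{smooth}
\|D^2s\|_0+\ell^{-1}\|\nabla s\|_0\lesssim\|g\|_0\lesssim\ell^{-1}E_j .
\end{equation}
As $d\le3$, the interpolant $I_hs$ is defined, and $\nn{s-I_hs}\lesssim K^{-1}E_j$. Set
\[
\theta=I_h(\psi e_0)-I_hs-z_j\in V^\#(Q).
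\]
Inequality (\ref{consistency}) says that $|a^\#(\psi e_0-s-z_j,v)|\lesssim\zeta E_j\nn v$. We replace $\psi e_0$ and $s$ by their interpolants and take $v=\theta$. Since $\zeta\ge K^{-1}$, this gives
\begin{equation}\label{theta}
\nn\theta\lesssim\zeta E_j .
\end{equation}

At the nodes in $\operatorname{supp}\chi$ we have $\psi=1$, and hence $e-z_j=\bar e+s+\theta$. Therefore
\[
I_h\big(\chi(e-z_j)\big)=\bar e\chi+I_h(\chi s)+I_h(\chi\theta).
\]
Let $I_H^1$ be linear nodal interpolation on $\T_H$, and put $w_j=\bar e\chi+I_H^1(\chi s)\in S_H$. The function $\chi s$ is continuous and lies in $H^2$ on each element of $\T_\ell$. By (\ref{smooth}), its elementwise $H^2$ seminorm is $\bigO(\ell^{-1}E_j)$. Both $I_h(\chi s)$ and $I_H^1(\chi s)$ thus approximate it with energy error $\bigO(H\ell^{-1}E_j)$. Together with (\ref{super}) and (\ref{theta}), this proves
\begin{equation}\label{patch}
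\big\|I_h\big(\chi_j(e-z_j)\big)-w_j\big\|_a\lesssim\Big(\zeta+\frac mK\Big)E_j .
\end{equation}
The function on the left is supported in $Q_j$.

Finally, the partition of unity gives
\[
e-z=\sum_{j\ \mathrm{regular}}I_h\big(\chi_j(e-z_j)\big)+\sum_{j\ \mathrm{not\ regular}}I_h(\chi_je),
\]
and the last sum belongs to $V_D$. By bounded overlap, $\sum_jE_j^2\lesssim\|e\|_a^2$. Summing the squares in (\ref{patch}) proves the second assertion. The first follows likewise from (\ref{zj}) and (\ref{super}).
\end{proof}

\begin{lemma}\label{lem:coarse}
Let $P_W$ be the $a$-orthogonal projection onto $W$. There are a constant $\tau>0$ and an integer $J\approx\log K$ such that
\[
\|P_W(e-z)-w^J\|_a\le K^{-1}\|e-z\|_a .
\]
Step 2 costs $\bigO(N+N_D\log^3K)$.
\end{lemma}
\begin{proof}
To an eigenvalue $\mu$ of $\mathsf A_D$ corresponds the eigenvalue
\[
\tau_0\sum_{i<m^2}(1-\tau_0\mu)^i\approx\big(\mu+\tau_0^{-1}m^{-2}\big)^{-1}
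\]
of $B_D$. Hence $\langle B_D^{-1}v,v\rangle\approx\|v\|_a^2+H^{-2}\|v\|_0^2$ on $V_D$. By the standard identity for additive preconditioners \cite{Xu}, the operator $B_W=B_H+B_D$ on $W$ satisfies
\begin{equation}\label{additive}
\langle B_W^{-1}w,w\rangle\approx\inf_{w=w_H+w_D}\big(\|w_H\|_a^2+\|w_D\|_a^2+H^{-2}\|w_D\|_0^2\big),
\end{equation}
where $w_H\in S_H$ and $w_D\in V_D$. The right-hand side is at least $\frac12\|w\|_a^2$.

For the opposite bound, choose for each interior vertex $x$ of $\T_H$ an element $T_x\in\T_H$ containing $x$. Whenever possible, choose it not contained in $D$. Let $w_H(x)$ be the value at $x$ of the $L^2(T_x)$ projection of $w$ onto affine functions, and let $w_H=0$ on $\partial\Omega$. The usual estimate for such quasi-interpolation operators \cite{BrennerScott} gives
\[
\|w_H\|_a+H^{-1}\|w-w_H\|_0\lesssim\|w\|_a .
\]
The set $D$ is a union of elements of $\T_H$. On each of the other elements, $w$ is affine and agrees with $w_H$ at the vertices. Thus $w-w_H\in V_D$, and (\ref{additive}) is equivalent to $\|w\|_a^2$. For a small constant $\tau$, iteration (\ref{richardson}) therefore converges to $P_W(e-z)$ with a uniform contraction factor. This proves the estimate.

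Store $w^i$ as a pair of coefficient vectors for $S_H$ and $V_D$. The Galerkin matrix for these two bases together has $\bigO(Nm^{-d}+N_D)$ nonzero entries. It and the right-hand side are assembled once, element by element, with work $\bigO(N)$. Each step then costs $\bigO(Nm^{-d}+m^2N_D)$, and converting $w^J$ to the fine basis costs $\bigO(N)$. The work bound follows from $J\approx m\approx\log K$.
\end{proof}

\begin{theorem}\label{thm:step}
For every right-hand side $r$, Algorithm \ref{alg:linear} satisfies
\begin{equation}\label{step}
\|e-B_hr\|_a\lesssim\Big(\zeta+\frac{\log K}K\Big)\|e\|_a .
\end{equation}
Its work, including the set-up, is $\bigO(N+N_D\log^3K)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:coarse},
\[
\|e-B_hr\|_a\le\|(I-P_W)(e-z)\|_a+K^{-1}\|e-z\|_a ,
\]
and Lemma \ref{lem:local} bounds both terms. Step 1 consists of $\bigO(NK^{-d})$ problems, each of cost $\bigO(K^d)$.
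\end{proof}

It remains to choose $K$ and $\zeta$. This gives the main result for boundary value problems.

\begin{theorem}\label{thm:main}
For $h\le1/2$, there is a linear map $B_h$ that is set up and applied with work $\bigO(N)$ and satisfies $\|e-B_hr\|_a\le\varrho_h\|e\|_a$ for all $r$, with the following bounds.
\begin{enumerate}
\item[(a)] For every bounded measurable uniformly elliptic $A$, and any given number $\omega_h\ge\omega(h)$,
\[
\varrho_h\lesssim(h+\omega_h)^{1/(d+4)}.
\]
\item[(b)] Suppose that $A$ is $\beta$-H\"older continuous, $0<\beta\le1$, on each of finitely many Lipschitz subdomains that partition $\Omega$. These need not be resolved by the mesh. Then, with constants that also depend on these data,
\[
\varrho_h\lesssim h^{\beta/(1+\beta)}|\log h| .
\]
\item[(c)] If $A$ is constant on each macro element, then $\varrho_h\lesssim h|\log h|^4$.
\end{enumerate}
\end{theorem}
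\begin{proof}
If the value of $K$ chosen below is not admissible, the asserted bound for $\varrho_h$ is at least a positive constant, and we take $B_h=0$. Otherwise we apply Theorem \ref{thm:step} and must check that $N_D\log^3K\lesssim N$. Vertices that violate (i) lie within distance $\bigO(\ell)$ of a macro face. They contribute $\bigO(\ell N)$ to $N_D$.

For (c), condition (ii) follows from (i). Take $K\approx h^{-1}|\log h|^{-3}$ and $\zeta=1/K$.

For (b), take $K\approx h^{-\beta/(1+\beta)}$, so that $\ell^\beta\approx1/K$. Take $\zeta=C/K$ with a large enough constant $C$. Then (ii) can fail only within distance $\bigO(\ell)$ of an interface. Hence $N_D\lesssim\ell N$, where $\ell\approx h^{1/(1+\beta)}$.

For (a), take $K\approx(h+\omega_h)^{-1/(d+3)}$ and $\zeta=1/K$. For the vertices that satisfy (i), we claim that
\begin{equation}\label{osc}
\sum_j\int_{Q_j}|A-A_j|\,dx\lesssim K\omega(h).
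\end{equation}
Indeed,
\[
\int_{Q_j}|A-A_j|\,dx\lesssim\ell^{-d}\int_{|y|\le C\ell}\int_{Q_j\cap(Q_j-y)}|A(x+y)-A(x)|\,dx\,dy .
\]
Divide $y$ into $\lceil CK\rceil$ equal steps, each of length at most $h$. The intermediate points stay in the convex set $Q_j$. The triangle inequality and the bounded overlap give (\ref{osc}).

If (ii) fails at $j$, then $\int_{Q_j}|A-A_j|\gtrsim\zeta h^d$. By (\ref{osc}), this happens at $\bigO(K^2\omega(h)N)$ vertices. Each of them contributes $\bigO(K^d)$ elements to $D$. Therefore
\[
N_D\lesssim\big(Kh+K^{d+2}\omega(h)\big)N\lesssim N/K .
\]
Finally, $K^{-1}\log K\lesssim(h+\omega_h)^{1/(d+4)}$.
\end{proof}

\begin{corollary}\label{cor:linear}
Let $0<\varepsilon\le1/2$. If $\omega(h)\le Ch^\sigma$ with $\sigma>0$, then a function $v\in V_h$ with $\|e-v\|_a\le\varepsilon\|e\|_a$ can be computed with the work (\ref{main}), whose constant also depends on $C$ and $\sigma$. For any fixed bounded measurable uniformly elliptic $A$, the work is $\bigO(N)+o(N\log(1/\varepsilon))$ as $h\to0$.
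\end{corollary}
\begin{proof}
For small $h$, start from $v^0=0$ and iterate
\begin{equation}\label{iteration}
v^{i+1}=v^i+B_h\big(r-a(v^i,\cdot)\big).
\end{equation}
It suffices to take $\lceil\log(1/\varepsilon)/\log(1/\varrho_h)\rceil$ steps. The finitely many remaining meshes are treated by elimination.
\end{proof}

\begin{remark}
For the Laplacian, three steps of (\ref{iteration}) reduce any initial error by a factor $o(h^2)$. On the present meshes, this supplies the linear solver of accuracy $\bigO(h^2)$ and cost $\bigO(N)$ that is assumed in \cite{Xie}.
\end{remark}

\section{Multigrid scheme for the eigenvalue problem}
As in \cite{Xie}, a correction step consists of a boundary value problem on the fine mesh and a small problem on a coarse mesh. We linearize the small problem, as in the two-grid iterations of Atkinson \cite{Atkinson} and Xu \cite{XuTwoGrid}. Its mesh size $\hat h$ is the power of two with $h^{1/3}\le\hat h<2h^{1/3}$. We use $B_h$ from Theorem \ref{thm:main}(a), so that $\varrho_h\lesssim h^{\sigma/(d+4)}$ by Assumption A.

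\begin{algorithm}\label{alg:eigenstep}
One Correction Step for the Eigenvalue Problem

Let $U=(\mu,v)\in X_h$ be given.
\begin{enumerate}
\item Compute $\tilde e=B_hr$, where $r(\phi)=(\mu v-f(x,v),\phi)-a(v,\phi)$ for $\phi\in V_h$.
\item Find $(\mu',w)\in X_{\hat h}$ such that
\begin{align*}
a(w,\phi)&=\big((\mu-f_u(x,v))(\tilde e+w)+\mu'v,\phi\big)\qquad\forall\phi\in V_{\hat h},\\
2(v,\tilde e+w)&=1-\|v\|_0^2 .
\end{align*}
\end{enumerate}
We denote the result by $\mathit{Correction}(U,V_h)=(\mu+\mu',\,v+\tilde e+w)$.
\end{algorithm}

\begin{theorem}\label{thm:eigenstep}
Let Assumptions A--C hold, $\hat h\le h_0$ and $U\in\mathcal U\cap X_h$. Then $U^+=\mathit{Correction}(U,V_h)$ is well defined, and
\begin{equation}\label{eigenstep}
\|\bar U_h-U^+\|\lesssim\big(h^{\sigma/(d+4)}+\|\bar U_h-U\|^\alpha\big)\|\bar U_h-U\| .
\end{equation}
\end{theorem}
\begin{proof}
Set $Y=(\frac12(1-\|v\|_0^2),\tilde e)$ and $\mathcal M=I-\Pi_{\hat h}\Phi'(U)$. The derivative of $\Phi$ is
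\[
\Phi'(U)(\mu',v')=\Big(\mu'-(v,v'),\ \mathcal G\big(\mu'v+(\mu-f_u(x,v))v'\big)\Big).
\]
Hence Step 2 is equivalent to $\mathcal M(U^+-U)=Y$. By (\ref{inverse}), this equation has a unique solution, and $\|\mathcal M^{-1}\|\lesssim1$.

Let $Z=\bar U_h-U$ and $Y^*=\Pi_h\Phi(U)-U$. Since $\bar U_h=\Pi_h\Phi(\bar U_h)$, Lemma \ref{basic} gives
\[
Y^*=Z-\Pi_h\big(\Phi(\bar U_h)-\Phi(U)\big)=\mathcal MZ+\bigO\big((\hat h^\sigma+\|Z\|^\alpha)\|Z\|\big).
\]
The first components of $Y$ and $Y^*$ agree. The second component of $Y^*$ is the exact solution of (\ref{bvp}) for the functional $r$ of Step 1. Thus $\|Y-Y^*\|\le\varrho_h\|Y^*\|\lesssim\varrho_h\|Z\|$. Now (\ref{eigenstep}) follows from $\bar U_h-U^+=\mathcal M^{-1}(\mathcal MZ-Y)$ and $\hat h^\sigma\lesssim h^{\sigma/3}$.
\end{proof}

Let $h_k=2^{1-k}h_1$ for $k=1,\dots,n$, and write $h=h_n$.

\begin{algorithm}\label{alg:multigrid}
Eigenvalue Multigrid Scheme
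\begin{enumerate}
\item Take $U_1\in X_{h_1}$ with $\|\bar U_{h_1}-U_1\|\le h_1^\sigma$, for instance by solving the eigenvalue problem on this fixed mesh.
\item For $k=2,\dots,n$, compute $U_k=\mathit{Correction}(U_{k-1},V_{h_k})$.
\item Starting from $U_n$, apply $\mathit{Correction}(\cdot,V_h)$ another $L$ times.
\end{enumerate}
We denote the result by $(\lambda_h,u_h)$.
\end{algorithm}

\begin{theorem}\label{thm:multigrid}
Let Assumptions A--C hold and put $\gamma=\frac\sigma2\min\{\alpha,\frac1{d+4}\}$. If $h_1$ is small enough, independently of $n$ and $L$, then
\begin{equation}\label{final}
|\bar\lambda_h-\lambda_h|+\|\bar u_h-u_h\|_a\le h^{\sigma+\gamma L}.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{basic}, there is $C_1\ge1$ such that $\|\bar U_{h_{k-1}}-U\|\le h_{k-1}^\sigma$ implies $\|\bar U_{h_k}-U\|\le C_1h_k^\sigma$. For small $h_1$, every $U$ with the latter property lies in $\mathcal U$, and the contraction factor in (\ref{eigenstep}) is at most
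\[
Ch_k^{2\gamma}\le h_k^\gamma\le1/C_1 .
\]
Induction gives $\|\bar U_{h_k}-U_k\|\le h_k^\sigma$ for all $k$. Each correction in Step 3 then multiplies the error by at most $h^\gamma$.
\end{proof}

\section{Work estimate and working precision}
We now count the operations in Algorithm \ref{alg:multigrid}. The initial approximation $U_1$ does not depend on $h$ or on the accuracy, and we regard it as given.

\begin{theorem}\label{thm:work}
Under the conditions of Theorem \ref{thm:multigrid}, and for $0<\varepsilon\le1/2$, Algorithm \ref{alg:multigrid} computes $(\lambda_h,u_h)$ with
\[
|\bar\lambda_h-\lambda_h|+\|\bar u_h-u_h\|_a\le\varepsilon
\]
in $\bigO(N(1+\log(1/\varepsilon)/\log N))$ operations. In particular, for every fixed $q$, the accuracy $N^{-q}$ costs $\bigO(N)$.
\end{theorem}
\begin{proof}
Let $N_k=\dim V_{h_k}$. The element matrices on all levels are obtained from the finest ones with work $\bigO(N)$. On level $k$, Step 1 of Algorithm \ref{alg:eigenstep} costs $\bigO(N_k)$ by Assumption B and Theorem \ref{thm:main}. The system of Step 2 is assembled with work $\bigO(N_k)$, since each fine element contributes to a bounded number of entries. It has $\bigO(N_k^{1/3})$ unknowns, so Gaussian elimination also costs $\bigO(N_k)$. As $N_k\approx2^{-d(n-k)}N$, the total is $\bigO((1+L)N)$. By (\ref{final}), it suffices to take $L=\lceil\log(1/\varepsilon)/(\gamma\log(1/h))\rceil$.
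\end{proof}

Marching is unstable, so a count of exact operations needs a complement. We show that, for linear elements, the boundary value solver amplifies rounding errors only by a power of $N$. We use the standard floating point model with unit roundoff $\mathsf u$, without overflow or underflow.

\begin{theorem}\label{thm:rounding}
Let $p=1$, and choose the pivots as in Corollary \ref{cor:periodic}. There is a constant $c$ with the following property. If $\mathsf u\le N^{-c}$, then a step of (\ref{iteration}) with Algorithm \ref{alg:linear}, executed in floating point arithmetic together with its set-up, satisfies
\begin{equation}\label{rounding}
\|e-v^{i+1}\|_a\lesssim\Big(\zeta+\frac{\log K}K\Big)\|e-v^i\|_a+N^c\mathsf u\,\|e\|_a .
\end{equation}
Consequently, for $p=1$, Corollary \ref{cor:linear} holds with $\bigO(\log(N/\varepsilon))$ binary digits.
\end{theorem}
\begin{proof}
Call a quantity \emph{moderate} if it is bounded by $N^{\bigO(1)}$. The set-up forms sums and products of the data, roots of unity, and reciprocals of pivots and symbols. These reciprocals are moderate by (\ref{pivot}). So all coefficients are moderate and are computed with absolute error $N^{\bigO(1)}\mathsf u$. For large $c$, a vertex declared regular is regular with tolerance $2\zeta$, and a vertex that is regular with tolerance $\zeta/2$ is declared regular. The chosen pivot is at least half the largest noncentral entry. These changes affect only the constants in Sections 3 and 4. We fix the decisions made by the computed set-up.

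The application of $B_h$ is then a linear program without branches. Collect all its intermediate values in a vector $x$, writing complex numbers as pairs of real numbers. We obtain
\[
x=\mathsf Mx+\mathsf Jr,
\]
where $\mathsf M$ is strictly lower triangular, has moderate dimension, and $\mathsf J$ inserts the input. An entry of $(I-\mathsf M)^{-1}$ is the response of one intermediate value to a unit perturbation of an earlier one. We claim that all responses are moderate. This property is preserved when stages are run in parallel, or when a bounded number of stages are composed. It holds for each kind of stage:
\begin{itemize}
\item Sums, sparse matrix products and multiplications by moderate numbers clearly have moderate responses.
\item An FFT, or a sweep of restrictions or prolongations in $B_H$, has $\bigO(\log N)$ layers, each with a bounded amplification factor.
\item By (\ref{march}) and (\ref{pivot}), marching amplifies by a bounded factor $\Gamma$ per layer. It is restarted after $b<2\log_2(4K)$ layers, so its responses are $\bigO(\Gamma^b)=K^{\bigO(1)}$.
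\item The loop that applies $B_D$ has the iteration matrix $I-\tau_0\mathsf A_D$, of norm at most one.
\item In terms of coefficient pairs, the loop (\ref{richardson}) has the iteration matrix $I-\tau\mathsf B\mathsf A_W$. Here $\mathsf B$ is the block diagonal matrix of $B_H$ and $B_D$, and $\mathsf A_W$ is the semidefinite Galerkin matrix. The matrix $\mathsf B$ is positive definite with moderate condition number. By the proof of Lemma \ref{lem:coarse}, the eigenvalues of $\tau\mathsf B^{1/2}\mathsf A_W\mathsf B^{1/2}$ lie in $[0,1]$ for small $\tau$. So the powers of the iteration matrix are uniformly moderate.
\end{itemize}
In either loop, a perturbation is amplified moderately within the pass where it arises, is propagated by powers of the iteration matrix, and is amplified moderately within the pass where it is observed. The number of passes is moderate. This proves the claim.

The computed values satisfy $\tilde x=(\mathsf M+\Delta\mathsf M)\tilde x+\mathsf Jr$ with $\|\Delta\mathsf M\|\le N^{\bigO(1)}\mathsf u$. For large $c$, a Neumann series gives $|\tilde x-x|\le N^{\bigO(1)}\mathsf u|r|$. Forming the residual and updating $v^i$ add errors of size $N^{\bigO(1)}\mathsf u(\|e\|_a+\|e-v^i\|_a)$, since the Euclidean and energy norms are equivalent up to moderate factors. Combining these bounds with (\ref{step}) and $K\lesssim N$ proves (\ref{rounding}). The last assertion follows by taking $\mathsf u$ to be a small constant times $\varepsilon N^{-c}$.
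\end{proof}

\begin{remark}
For $\varepsilon=N^{-q}$, the precision in Theorem \ref{thm:rounding} is $\bigO(\log N)$ digits. This is the same order as is needed to write down an entry of the answer. The gain over standard multigrid is in the number of arithmetic operations. We make no claim of a gain in bit operations.
\end{remark}

\section{Concluding remarks}
On uniformly refined meshes, a cycle of linear cost can have a contraction factor that tends to zero, for every bounded measurable uniformly elliptic coefficient. With any positive smoothness of the coefficient in $L^1$, a cycle gains a fixed power of $h$. The finite element system, and a nondegenerate discrete eigenpair under Assumptions A--C, can then be computed to any polynomial accuracy in linear work. The accuracy is measured against the exact discrete solution; the discretization error is unchanged.

The results are asymptotic. We have not optimized the constants, and we do not claim that the method is faster than a V-cycle at practical sizes. The eigenvalue theory is local, as in \cite{Xie}. The rounding analysis covers only the boundary value solver with linear elements, because (\ref{pivot}) has not been proved for higher degrees. It remains open whether (\ref{main}) holds on arbitrary shape-regular meshes, or uniformly over all coefficients with given ellipticity bounds.

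\end{document}
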